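# STABILITY OF THE OPTIMALITY EQUATION: A CLASSIFICATION OF DECISION TREES

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

Müller [11] proved an optimality equation for sets of admissible strategies in which any two continuations can be minorized by a third with arbitrarily small error. We ask what remains when the error is fixed. Suppose that a set of strategies satisfies Bellman's principle up to $\varepsilon$, in the mean, for all history-dependent costs with values in $[0,1]$. How accurately can one optimality equation reproduce its optimal values for all these costs?

We answer this, up to an absolute factor, for non-randomized, almost surely terminating strategies on the decision trees of Section 1. The states are countable, the decision sets may have any size, and the horizon may be unbounded. The error is at most a constant times $\iota\varepsilon$. Here $\iota$ is the supremum of all $L$ such that the tree contains $2^L$ mutually exclusive moves, after each of which a single strategy can lead to $L$ different outcomes. The factor $\iota$ is of the right order **for each tree**, in the worst case over the law of motion, an additional initial observation and the admissible set.

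For optimal stopping with arbitrary terminal decisions, $\iota=1$ whatever the horizon. For double stopping in $N$ periods with infinitely many states, $\iota=\lfloor\log_2N\rfloor$. The theorem is in Section 13, and earlier work is discussed in Section 14.

## 1. Description of the dynamic system

(a) *Decision tree* $T$. A history is a sequence $h=(s_0,d_0,\dots,d_{n-1},s_n)$. The initial state $s_0$ lies in a nonempty countable set $\mathscr S_0$. At $h$ a decision is taken from a set $\mathscr D(h)$ with at least two elements, and the sequence $(h,d)$ is called a *move*. The next state lies in a countable set $\mathscr S(h,d)$. If this set is empty, the process terminates and the move is called an *outcome*. The set of outcomes is $X$.

(b) *Strategy* $\vartheta$: a choice of $\vartheta(h)\in\mathscr D(h)$ for every $h$. We assume that some strategy $\vartheta^0$, started at any history, admits no infinite play. This holds if the horizon is finite or if stopping is always possible.

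(c) *Law of motion*: probability distributions $p_0$ on $\mathscr S_0$ and $p(\cdot|h,d)$ on each nonempty $\mathscr S(h,d)$. Zero probabilities are allowed. We write $\Sigma$ for the set of strategies that terminate almost surely.

(d) *Cost*: any function $k:X\to[0,1]$.

(e) *Set of admissible strategies*: any nonempty $\Theta\subset\Sigma$.

The model of [11] with finite horizon, bounded costs and at least two decisions is included. One rescales the total cost and takes its conditional mean given the last move.

## 2. Notation

Let $g$ be a history or a move. Its *weight* $w(g)$ is the product of the initial and transition probabilities along $g$. The weight of a countable set is the sum of the weights of its elements. A strategy is *compatible* with $g$ if it takes all the decisions occurring in $g$.

Let $X_\vartheta$ be the countable set of outcomes compatible with $\vartheta$. For $\vartheta\in\Sigma$ the law $P_\vartheta$ of the outcome is the restriction of $w$ to $X_\vartheta$. Put
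$$v_\vartheta(k)=E_\vartheta k,\qquad v_\Theta(k)=\inf_{\vartheta\in\Theta}v_\vartheta(k).$$

Consider two histories or moves, neither a prefix of the other. They are *exclusive* if the first entry in which they differ is a decision, and *concurrent* if it is a state. Distinct elements of $X_\vartheta$ are concurrent. Conversely:

(F) *If a finite set of histories and moves contains no exclusive pair, some strategy in $\Sigma$ is compatible with all its elements.*

Indeed, take the prescribed decisions and use $\vartheta^0$ elsewhere.

Two strategies $\vartheta,\eta$ *part* at $h$ if both are compatible with $h$ and $\vartheta(h)\ne\eta(h)$. Let $\Pi(\vartheta,\eta)$ be the set of these histories. A *splice* of $\vartheta$ and $\eta$ is obtained by choosing $B\subset\Pi(\vartheta,\eta)$, following $\eta$ from each $h\in B$ onwards, and following $\vartheta$ elsewhere. Every history or move compatible with a splice is compatible with $\vartheta$ or $\eta$. Hence $\Sigma$ is closed under splicing.

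On $\Sigma$ we use the pseudometric
$$\Delta(\vartheta,\eta)=w(X_\vartheta\setminus X_\eta),$$
which is the total variation distance between $P_\vartheta$ and $P_\eta$. The associated Hausdorff distance is $\Delta_H$.

For $\xi\in\Sigma$ let $k_\xi$ be the indicator of $X\setminus X_\xi$. We have $|v_\vartheta(k)-v_\eta(k)|\le\Delta(\vartheta,\eta)$ and $v_\vartheta(k_\xi)=\Delta(\vartheta,\xi)$. Thus, for nonempty $\Theta,\Lambda\subset\Sigma$,
$$v_\Theta(k_\xi)=\Delta(\xi,\Theta),\qquad \sup_k|v_\Theta(k)-v_\Lambda(k)|=\Delta_H(\Theta,\Lambda).\tag{1}$$

## 3. Formulation of the problem

Let $\mathscr D'(h)\subset\mathscr D(h)$ be nonempty sets such that, from every history, some continuation using only these decisions terminates almost surely. Adapting the terminology of [11], we call
$$\Lambda=\{\vartheta\in\Sigma:\ \vartheta(h)\in\mathscr D'(h)\text{ for all }h\}$$
a *maximal* set. The infimum $V(h)$ of the conditional mean cost over such continuations satisfies the classical optimality equation
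$$V(h)=\inf_{d\in\mathscr D'(h)}V(h,d),\tag{2}$$
where
$$V(h,d)=\begin{cases}k(h,d)&\text{if }(h,d)\in X,\\ \sum_sp(s|h,d)V(h,d,s)&\text{otherwise.}\end{cases}\tag{3}$$
Moreover $v_\Lambda(k)=\sum_sp_0(s)V(s)$. The best accuracy with which such an equation describes $\Theta$ is
$$\rho(\Theta)=\inf_{\Lambda\text{ maximal}}\ \sup_k|v_\Theta(k)-v_\Lambda(k)|.\tag{4}$$
The same restrictions $\mathscr D'(h)$ must serve for all costs.

Write $V_\vartheta(h)$ for the conditional mean cost under $\vartheta$ given $h$. The mean gain from changing over from $\vartheta$ to $\eta$, at those parting histories where this pays, is
$$G_k(\vartheta,\eta)=\sum_{h\in\Pi(\vartheta,\eta),\ w(h)>0}w(h)\big(V_\vartheta(h)-V_\eta(h)\big)^+.$$
Bellman's principle demands a strategy from which no such gain is possible. Its *defect* is
$$\alpha(\Theta)=\sup_k\ \inf_{\vartheta\in\Theta}\ \sup_{\eta\in\Theta}G_k(\vartheta,\eta).\tag{5}$$
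We also use the *defect of minorization by pairs*
$$\gamma(\Theta)=\sup_\xi\sup_k\big(v_\Theta(k)-v_\xi(k)\big)=\sup_\xi\Delta(\xi,\Theta),\tag{6}$$
where $\xi$ ranges over the splices of two elements of $\Theta$.

These two numbers are modelled on strong and weak completeness in [11, Section 6]. Unlike there, the comparison is made for all costs, at the parting histories, and in the mean. Our problem is to bound $\rho$ in terms of $\alpha$.

## 4

DEFINITION. (a) The *index* $\iota(T)$ is the supremum of the integers $L\ge1$ for which there are $2^L$ pairwise exclusive moves, each of which is a prefix of $L$ pairwise concurrent outcomes. A sequence counts as a prefix of itself. The index is at least $1$ and does not depend on the law of motion.

(b) The tree $mT$ is obtained by adding to the initial state an observed label $z\in\{1,\dots,m\}$ which does not affect the sets of decisions and next states. Exclusive moves carry the same label, so $\iota(mT)=\iota(T)$.

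(c) The *stability constant* $K(T)$ is the least $K$ such that
$$\rho(\Theta)\le K\alpha(\Theta)$$
for every $m$, every law of motion on $mT$ and every $\Theta$. If there is no such number, $K(T)=\infty$.

## 5

EXAMPLES. (a) *Stopping with terminal decisions.* Suppose that at each history at most one decision continues the process. Then two non-terminal moves are never exclusive, and $\iota=1$. This covers optimal stopping, sequential tests, sequential estimation and all one-stage problems.

(b) *Control in $N\ge2$ stages*, with $m\ge2$ decisions and $\ell$ states at each stage. A move containing $j$ decisions is a prefix of at most $\ell^{N-j}$ pairwise concurrent outcomes. Among moves containing at most $j$ decisions, at most $m^j$ are pairwise exclusive. Both bounds are attained, so
$$\iota=\max_{1\le j<N}\min\big(\lfloor j\log_2m\rfloor,\ \ell^{N-j}\big).\tag{7}$$
The values $m=\infty$ and $\ell=\infty$ are allowed.

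(c) *Stopping at most $r\ge2$ times in $N\ge2$ periods*, with infinitely many states. Every non-terminal move is a prefix of arbitrarily many concurrent outcomes. Counting the decision sequences of length $N-1$ with fewer than $r$ stops gives
$$\iota=\Big\lfloor\log_2\sum_{j<r}\tbinom{N-1}{j}\Big\rfloor.$$

(d) One cannot simply take for $\mathscr D'(h)$ all decisions used by admissible strategies. Consider one stage, $n$ equally likely states and decisions $0,1$. Admit the strategies that choose $1$ in at most one state. Then $\gamma\le1/n$. Allowing both decisions everywhere gives the error $1-1/n$ for the cost $k(s,d)=1-d$. Allowing only the decision $0$ gives an error of at most $1/n$ for every cost.

## 6

LEMMA. (a) *For each $\varepsilon>\alpha(\Theta)$ there is a map $\pi:\Sigma\to\Theta$, equal to the identity on $\Theta$, such that*
$$w\big((X_\xi\cap X_\eta)\setminus X_{\pi(\xi)}\big)\le\varepsilon\qquad(\xi\in\Sigma,\ \eta\in\Theta).\tag{8}$$

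(b) *We have $\alpha\le\gamma\le2\alpha$ and $\gamma\le3\rho$.*

*Proof.* (a) For $\xi\in\Theta$ there is nothing to prove. Otherwise choose $\pi(\xi)\in\Theta$ with $G_{k_\xi}(\pi(\xi),\eta)\le\varepsilon$ for all $\eta\in\Theta$.

Each outcome counted in (8) extends a history $h\in\Pi(\pi(\xi),\eta)$ at which $\xi$ agrees with $\eta$. If $w(h)>0$, then $V_{\pi(\xi)}(h)=1$. The contribution of $h$ to $G_{k_\xi}$ is therefore the weight of the outcomes in $X_\xi\cap X_\eta$ that extend $h$. Summation gives (8).

(b) For the best splice $\xi$ of $\vartheta,\eta\in\Theta$,
$$G_k(\vartheta,\eta)=v_\vartheta(k)-v_\xi(k)\le v_\vartheta(k)-v_\Theta(k)+\gamma.$$
Hence $\alpha\le\gamma$.

Now let $\xi$ be any splice of $\vartheta,\eta\in\Theta$. Since $X_\xi\subset X_\vartheta\cup X_\eta$, (8) gives $\Delta(\xi,\pi(\xi))\le2\varepsilon$. Hence $\gamma\le2\alpha$.

Finally let $\Lambda$ be maximal with $\Delta_H(\Theta,\Lambda)<r$. Choose $\sigma,\sigma'\in\Lambda$ within $r$ of $\vartheta,\eta$ respectively. Splice them, following $\sigma'$ from exactly those parting histories at which it agrees with $\xi$. The result lies in $\Lambda$ and is compatible with all of $X_\xi\cap(X_\sigma\cup X_{\sigma'})$. It is thus within $2r$ of $\xi$, and $\Delta(\xi,\Theta)\le3r$. ∎

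## 7

DEFINITION. A *marking* is a function $\varphi:A\to\{0,1\}$, where $A\subset X$. The *error* of a function $c$ against $\varphi$ on $Y$ is
$$w\{x\in A\cap Y:\ c(x)\ne\varphi(x)\}.$$
A family of markings $\varphi_\vartheta:X_\vartheta\to\{0,1\}$, $\vartheta\in\Sigma$, is *$\varepsilon$-consistent* if
$$w\{x\in X_\vartheta\cap X_\eta:\ \varphi_\vartheta(x)\ne\varphi_\eta(x)\}\le\varepsilon\qquad(\vartheta,\eta\in\Sigma).\tag{9}$$

The main step will be to approximate every member of a consistent family by one function on $X$. It is enough to do so on average.

LEMMA. *Let a family of markings of subsets of a finite set $Y\subset X$ be given. Suppose that for every probability distribution on the family some $c:Y\to\{0,1\}$ has mean error at most $a$. Then some $c$ has error at most $2a$ against every member.*

*Proof.* By the minimax theorem for finite games, there is a random $c$ with expected error at most $a$ against every member. At each $x$ take a most probable value of $c(x)$. Whenever this value is wrong, the random value is wrong with probability at least $1/2$. ∎

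## 8

For a set $U$ of vertices of a graph, let $\partial U$ be the set of edges with exactly one end in $U$. We use the existence of expanders [2]: there is $\beta>0$ such that, for all sufficiently large even $n$, some $3$-regular graph on $n$ vertices satisfies
$$|\partial U|\ge\beta|U|\qquad(|U|\le n/2).\tag{10}$$
Fix an integer $\kappa\ge15/\beta$.

A *request* is a pair $(v,U)$ with $v\in U$ and $|U|\le n/2$. An *answer* to it is an edge of $\partial U$.

LEMMA. *In a graph satisfying (10), requests with distinct vertices $v$ can be answered successively, without knowledge of later requests, so that no edge is used more than $\kappa$ times.*

*Proof.* Let $a(e)$ be $\kappa$ minus the number of uses of $e$ so far, and let $P$ be the set of vertices not yet requested. We maintain $a\ge0$ and
$$f(U):=\sum_{e\in\partial U}a(e)-|U\cap P|\ge0\qquad(|U|\le3n/4).\tag{11}$$
For sets of these sizes, (10) gives $\kappa|\partial U|\ge5|U|$. Thus (11) holds initially. Since at most $n$ requests occur, we always have $f(U)\ge4|U|-n$.

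Call $U$ *tight* if $|U|\le3n/4$ and $f(U)=0$. A tight set has at most $n/4$ elements. Since
$$f(U\cup U')+f(U\cap U')\le f(U)+f(U'),$$
(11) shows that a union of two tight sets is tight.

Let $(v,U)$ be the next request, and let $W$ be the union of all tight sets not containing $v$. It is tight. There is an edge $e\in\partial U$ with $a(e)>0$ and no end in $W$. Otherwise every edge of $\partial(W\cup U)$ with $a>0$ would lie in $\partial W$. This would give $f(W\cup U)\le f(W)-1<0$, although $|W\cup U|\le3n/4$.

Answer with $e$ and remove $v$ from $P$. On sets containing $v$, the value of $f$ does not decrease. On any other set it decreases only if $e$ lies in the boundary, and then by one. Such a set was not tight, so (11) is preserved. ∎

## 9

A partial order $\preceq$ on a finite set is a *forest order* if the predecessors of each element form a chain. An *antichain* is a set of pairwise incomparable elements.

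LEMMA. *Let $(\varphi_\vartheta)$ be $\varepsilon$-consistent. Let a finite set $Y\subset X$ carry a forest order in which any two incomparable elements are concurrent. Then there is $c:Y\to\{0,1\}$ whose error against $\varphi_\vartheta$ on $A$ is at most $C_1\varepsilon$, for every $\vartheta\in\Sigma$ and every antichain $A\subset X_\vartheta\cap Y$. Here $C_1=87+768\kappa$.*

*Proof.* By (F), choose for each antichain $A$ a strategy in $\Sigma$ compatible with it, and let $\varphi_A$ be the restriction of its marking to $A$. We show that for every distribution on the antichains some $c$ has mean error at most $(43+384\kappa)\varepsilon$ against $\varphi_A$. Lemma 7 and (9) then give the assertion.

By continuity it suffices to treat rational distributions. We may therefore take the uniform distribution on a list $(A_v)$, with repetitions, indexed by the $n$ vertices of a $3$-regular graph satisfying (10).

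(a) *Random antichains.* Let $\mathscr K$ be the convex hull of the indicators of antichains. For $q\in\frac14\mathscr K$, the sum of $q$ along any chain is at most $1/4$. Let $R_q\subset Y$ contain each $x$ independently with probability $q(x)$.

For $R\subset Y$ write $\min R$ for the antichain of its minimal elements. Put
$$R[x]=(R\setminus\{y:y\prec x\})\cup\{x\},\qquad F_x(R)=\varphi_{\min R[x]}(x),\qquad f_q(x)=EF_x(R_q).$$
Thus $f_q(x)$ is defined even when $q(x)=0$, and it is continuous in $q$. The value $F_x(R)$ does not depend on which $y\preceq x$ belong to $R$. If $x\in\min R$, it equals $\varphi_{\min R}(x)$.

We have $P(x\in\min R_q)\ge\frac34q(x)$. Applying (9) to $A$ and $\min R_q$ and taking expectations gives
$$\sum_{x\in A}w(x)q(x)|f_q(x)-\varphi_A(x)|\le\tfrac43\varepsilon.\tag{12}$$

Write $a*b=a(1-b)+b(1-a)$. We claim that for $q,q'\in\frac14\mathscr K$,
$$\sum_xw(x)\min(q(x),q'(x))\,\big(f_q(x)*f_{q'}(x)\big)\le8\varepsilon.\tag{13}$$

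Take independent uniform variables $t_y$ on $[0,1]$. Obtain $t'_y$ by resampling each of them independently with probability $1/2$. Put $R=\{y:t_y<q(y)\}$ and $R'=\{y:t'_y<q'(y)\}$. Then
$$P(x\in\min R\cap\min R')\ge\tfrac14\min(q(x),q'(x)),$$
and this event is independent of $(F_x(R),F_x(R'))$.

Conditional expectation from $t'$ to $t$ is a tensor product of operators, each fixing the constants and halving the centred functions. Its $L^2$ norm on centred functions is therefore at most $1/2$. With $a=f_q(x)$ and $b=f_{q'}(x)$, we get
$$\operatorname{Cov}(F_x(R),F_x(R'))\le\tfrac12\sqrt{a(1-a)b(1-b)}\le\tfrac14(a*b).$$
Consequently
$$P(F_x(R)\ne F_x(R'))=a*b-2\operatorname{Cov}(F_x(R),F_x(R'))\ge\tfrac12(a*b).$$
Now (9), applied to $\min R$ and $\min R'$, yields (13).

(b) *A fixed point.* Given $\lambda_e\in\mathscr K$ for each edge $e$, put
$$q_v=\tfrac1{16}\Big(1_{A_v}+\sum_{e\ni v}\lambda_e\Big)\in\tfrac14\mathscr K,\qquad f_v=f_{q_v}.$$
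For $e=uv$ consider the set of maximizers in $\mathscr K$ of the linear function
$$\lambda\mapsto\sum_xw(x)\lambda(x)\big(f_u(x)*f_v(x)\big).\tag{14}$$
The product of these sets is nonempty, compact and convex, and its dependence on $(\lambda_e)$ has a closed graph. By Kakutani's fixed point theorem we can choose $(\lambda_e)$ so that every $\lambda_e$ maximizes its own function (14).

Since $\min(q_u,q_v)\ge\lambda_e/16$, (13) shows that each maximum is at most $128\varepsilon$. Put $c_v(x)=1$ if $f_v(x)\ge1/2$, and $c_v(x)=0$ otherwise. If $c_u(x)\ne c_v(x)$, then $f_u(x)*f_v(x)\ge1/2$. Hence
$$w\{x\in A:c_u(x)\ne c_v(x)\}\le256\varepsilon\tag{15}$$
for every edge $uv$ and **every** antichain $A$. Also, by (12),
$$w\{x\in A_v:c_v(x)\ne\varphi_{A_v}(x)\}\le43\varepsilon.\tag{16}$$

(c) *The majority.* Let $c(x)$ be a most frequent value among the $c_v(x)$. Put
$$U_x=\{v:c_v(x)\ne c(x)\},\qquad M_x=\{v\in U_x:x\in A_v\}.$$
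Then $|U_x|\le n/2$, and the sets $M_x$ are disjoint along any chain.

For each $x$, submit to the rule of Lemma 8 the requests $(v,U_y)$ with $y\preceq x$ and $v\in M_y$. Take the $y$ in increasing order and, for each $y$, the vertices in a fixed order. Because the rule does not look ahead, the answers belonging to $y$ are the same for all $x\succeq y$. Let $m_e(y)$ be the number of these answers equal to $e$. Then
$$\sum_em_e(x)=|M_x|,\qquad\sum_{y\preceq x}m_e(y)\le\kappa,$$
and $m_{uv}(x)>0$ implies $c_u(x)\ne c_v(x)$.

The function $m_e$ is the sum of the indicators of the $\kappa$ antichains
$$\Big\{x:\ \sum_{y\prec x}m_e(y)<j\le\sum_{y\preceq x}m_e(y)\Big\},\qquad j=1,\dots,\kappa.$$
By (15), $\sum_xw(x)m_e(x)\le256\kappa\varepsilon$. There are $3n/2$ edges, so
$$\frac1n\sum_vw\{x\in A_v:c(x)\ne c_v(x)\}=\frac1n\sum_xw(x)|M_x|\le384\kappa\varepsilon.$$
Together with (16), this is the required bound. ∎

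## 10. Aggregation of consistent markings

A comparator network on $M$ wires is a fixed sequence of operations, each replacing the entries on two specified wires by their minimum and maximum. We use the theorem of Ajtai, Komlós and Szemerédi [1]: there is an absolute constant $C_0$ such that, for every $M\ge2$, some network with at most $C_0M\log_2M$ comparators sorts every input.

PROPOSITION. *Let $\iota=\iota(T)<\infty$, and let $(\varphi_\vartheta)$ be $\varepsilon$-consistent. There is $c:X\to\{0,1\}$ such that*
$$P_\vartheta(c\ne\varphi_\vartheta)\le C_2\iota\varepsilon\qquad\text{for every }\vartheta\in\Sigma,$$
*where $C_2$ is an absolute constant.*

*Proof.* By compactness of $\{0,1\}^X$, it suffices to bound all the errors on a given finite set $X_0\subset X$. The markings have only finitely many restrictions to $X_0$. For a finitely supported distribution $Q$ on $\Sigma$, the least possible mean error on $X_0$ is
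$$\mathcal E(Q)=\sum_{x\in X_0}w(x)\min_{i\in\{0,1\}}Q\{\vartheta:x\in X_\vartheta,\ \varphi_\vartheta(x)=i\}.$$
By Lemma 7 it is enough to bound $\mathcal E(Q)$ by an absolute constant times $\iota\varepsilon$.

(a) *Decomposition of the tree.* Put $L=\iota+1$. Call a move *wide* if it is a prefix of $L$ pairwise concurrent elements of $X_0$. Call a history *principal* if it is a prefix of an element of $X_0$ and all moves preceding it are wide. For $x\in X_0$ let $b(x)$ be its longest principal prefix. The move following $b(x)$ on the way to $x$ is not wide.

Let $H$ be a set of principal histories with no exclusive pair, and let $Y_H=\{x\in X_0:b(x)\in H\}$. We claim:

$(\ast)$ *Some function has error at most $C_1\iota\varepsilon$ on $Y_H$ against every $\varphi_\vartheta$.*

Put $y\prec x$ if $b(y)$ is a proper prefix of $b(x)$, or if $b(y)=b(x)$ and $y$ comes earlier in a fixed enumeration. This is a forest order on $Y_H$. If $x,y$ are incomparable, then $b(x),b(y)$ are concurrent, and so are $x,y$. Thus Lemma 9 applies.

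Comparable elements of $X_\vartheta\cap Y_H$ have the same value of $b$. Otherwise the move chosen by $\vartheta$ at the shorter history would be both wide and not wide. For each value of $b$ there are at most $\iota$ elements of $X_\vartheta\cap Y_H$, since they are concurrent and extend one move that is not wide. Hence $X_\vartheta\cap Y_H$ is a union of $\iota$ antichains, which proves $(\ast)$.

(b) *Covering the principal histories.* Define recursively, for principal $h$,
$$\nu(h)=\max\Big(1,\ \sum_{d:\,(h,d)\text{ wide}}\ \max_s\nu(h,d,s)\Big),$$
where the inner maximum is over principal successors. By backward induction, the principal histories with prefix $h$ have two properties:

- they include $\nu(h)$ pairwise exclusive histories;
- they can be divided into $\nu(h)$ classes, none containing an exclusive pair.

For the first, use a maximizing $s$ for each $d$. For the second, merge correspondingly numbered classes belonging to the same $d$ and different $s$, keep different $d$ apart, and put $h$ in any class.

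We have $\nu(h)<2^L$. Otherwise, deleting the last states of the exclusive histories would give $2^L$ pairwise exclusive wide moves, contrary to $L>\iota$. Classes belonging to different initial states can also be merged. By (F), there is a list of $2^L$ strategies in $\Sigma$ such that every principal history is compatible with one of them.

Replace $Q$ by its average with the uniform distribution on this list. The new value of $\mathcal E$ is at least half the old one. We may therefore assume that
$$Q\{\vartheta\text{ compatible with }h\}\ge a:=2^{-L-1}\qquad(h\text{ principal}).\tag{17}$$

(c) *Ordering the strategies.* Order each $\mathscr D(h)$ linearly. For a history or move $g$, put $\operatorname{sgn}_g\vartheta=0$ if $\vartheta$ is compatible with $g$. Otherwise let the sign be $-1$ or $+1$, according as the first deviation of $\vartheta$ from $g$ is to a smaller or a larger decision. Define
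$$J(g)=\big[\,Q(\operatorname{sgn}_g<0),\ Q(\operatorname{sgn}_g\le0)\,\big).$$
When $g$ is extended, the endpoints move inwards. If $g,g'$ are exclusive and $g$ takes the smaller decision where they separate, then $\operatorname{sgn}_g\le0$ implies $\operatorname{sgn}_{g'}<0$. Hence exclusive sequences have disjoint intervals. In particular, $(\ast)$ applies to
$$H_t=\{h\text{ principal}:t\in J(h)\}.$$

Put $n=a^{-2}$. For $r=0,\dots,n$ let $X^r$ be the union of the sets $Y_{H_t}$ over the multiples $t$ of $a$ with $|t-r/n|<2a$. There are at most four such $t$. Thus some function $c^r$ has error at most $4C_1\iota\varepsilon$ on $X^r$ against every $\varphi_\vartheta$.

Let $\vartheta\wedge\eta$ be the splice which, from each parting history, follows the strategy taking the smaller decision there. Let $\vartheta\vee\eta$ follow the other one. For every outcome $x$,
$$\begin{aligned}\operatorname{sgn}_x(\vartheta\wedge\eta)&=\min(\operatorname{sgn}_x\vartheta,\operatorname{sgn}_x\eta),\\ \operatorname{sgn}_x(\vartheta\vee\eta)&=\max(\operatorname{sgn}_x\vartheta,\operatorname{sgn}_x\eta).\end{aligned}\tag{18}$$
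Indeed, if no parting history precedes $x$, all four signs agree. If one does, the strategy taking the smaller decision there has the smaller or an equal sign, and each splice has the sign of the strategy it follows.

(d) *Sorting.* Place independent strategies $\vartheta_0,\dots,\vartheta_n$ with law $Q$ on the wires of a network from [1], and let each comparator apply $\wedge$ and $\vee$. By (18), the network sorts the signs belonging to every outcome simultaneously.

For each $x\in X_{\vartheta_j}\cap X_0$, put a token $(j,x)$ of weight $w(x)$ on wire $j$. It changes wires exactly when a comparator interchanges its sign $0$ with a different sign. The strategy $\vartheta$ carrying the token is therefore always compatible with $x$. Call $\varphi_\vartheta(x)$ the current mark of the token.

A comparator has four pairs consisting of an input and an output. By (9), the tokens whose marks change at that comparator have total weight at most $4\varepsilon$.

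Define $r(j,x)$ as the final wire of a sign $0$ placed on wire $j$, the other signs being $\operatorname{sgn}_x\vartheta_i$, $i\ne j$. This variable is independent of $\vartheta_j$, and it is the final wire of the token whenever the token exists. It lies between the number of negative signs and the number of nonpositive signs among the other $n$ inputs.

Divided by $n$, these two binomial variables have the endpoints of $J(x)$ as their means. By Chebyshev's inequality, each deviates from its mean by $a$ or more with probability at most $1/4$. Thus, with probability at least $1/2$, the distance from $r(j,x)/n$ to $J(b(x))$ is less than $a$. By (17), $J(b(x))$ then contains a multiple of $a$ at distance less than $2a$ from $r(j,x)/n$. Hence
$$P\big(x\in X^{r(j,x)}\big)\ge\tfrac12.\tag{19}$$

Call a token $(j,x)$ *wrong* if, for $r=r(j,x)$, we have $x\in X^r$ and $c^r(x)\ne\varphi_{\vartheta_j}(x)$. By (19) and independence, the wrong tokens have expected total weight at least $\frac12(n+1)\mathcal E(Q)$. On the other hand, a wrong token either changes its mark somewhere, or its final mark differs from $c^r(x)$. Therefore
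$$\tfrac12\mathcal E(Q)\le4C_0\varepsilon\log_2(n+1)+4C_1\iota\varepsilon.$$
Since $n=4^{\iota+2}$ and $\iota\ge1$, the proof is complete. ∎

## 11

The proposition will provide a set of outcomes that admissible strategies seldom reach. We have to convert it into restrictions on individual decisions, without a loss depending on the horizon.

LEMMA. *Suppose that $Z\subset X$ and $\pi:\Sigma\to\Theta$ satisfy*
$$P_\vartheta(Z)\le\delta\quad(\vartheta\in\Theta),\qquad w\big(X_\xi\setminus(Z\cup X_{\pi(\xi)})\big)\le\delta\quad(\xi\in\Sigma).\tag{20}$$
*Then some maximal set $\Lambda$ satisfies $\Delta_H(\Theta,\Lambda)\le45\delta$.*

*Proof.* For a history or move $g$, let $u(g)$ be the infimum of the probability of $Z$ over the almost surely terminating continuations started at $g$. Thus $u=1_Z$ on outcomes, and $u(h,d)=\sum_sp(s|h,d)u(h,d,s)$ on other moves.

Call $h$ *live* if $u(h')<1/8$ for every history $h'$ that is a prefix of $h$, including $h$. Put
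$$\mathscr D'(h)=\begin{cases}\{d:u(h,d)<1/4\}&\text{if }h\text{ is live},\\ \{\vartheta^0(h)\}&\text{otherwise.}\end{cases}$$

(a) *These restrictions permit termination.* From a history that is not live, use $\vartheta^0$. From a live history, follow a terminating continuation for which $Z$ has probability less than $1/8$. Its first decision is permitted. Change to $\vartheta^0$ if the history ceases to be live. If the continuation proposes a forbidden decision at a live history, start afresh there.

Each round is almost surely finite and ends in a fresh start with probability less than $1/2$. So the process terminates almost surely, and the restrictions define a maximal set $\Lambda$.

(b) Let $\vartheta\in\Theta$. By (20), it meets a history with $u\ge1/8$ or a move with $u\ge1/4$ with probability at most $8\delta$. Until then it obeys the restrictions. Using (a) from the history concerned gives $\Delta(\vartheta,\Lambda)\le8\delta$. We also see that the initial history fails to be live with probability at most $8\delta$.

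(c) Let $\sigma\in\Lambda$. For live $h$ and $d=\sigma(h)$ put
$$z(h)=\sum_{s:\ (h,d,s)\text{ not live}}p(s|h,d)\,u(h,d,s)<\tfrac14.$$
Along a play $h_0,h_1,\dots$ of $\sigma$, let $\tau$ be the first $n$ at which $h_n$ is not live or $\sum_{j<n}z(h_j)\ge1/4$. Put $\tau=\infty$ if there is no such $n$. All sums extend only over histories actually reached. Then
$$R:=\sum_{j<\tau}z(h_j)\le\tfrac12.$$
Let $D$ be the event that $1\le\tau<\infty$ and $h_\tau$ is not live. On $\{j<\tau\}$ we have
$$E\big(u(h_\tau)1_D1_{\{\tau=j+1\}}\,\big|\,h_j\big)=z(h_j).\tag{21}$$

Let $\xi\in\Sigma$ follow $\sigma$ before $\tau$. From $h_\tau$ let it follow a terminating continuation for which $Z$ has probability at most $u(h_\tau)+1/8$. The following probabilities and expectations refer to $\xi$ unless indicated otherwise.

An outcome reached with $\tau=\infty$ is outside $Z$, and $u(h_\tau)<1/8$ when $h_\tau$ is live. Summing (21) therefore gives
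$$P(Z|h_n)\le\tfrac12+\tfrac18+\tfrac18=\tfrac34\qquad\text{on }\{n<\tau\}.$$

Put $\vartheta=\pi(\xi)$, and let $\tau'$ be the time at which $\vartheta$ and $\xi$ part, with $\tau'=\infty$ if they do not. The last bound and the second inequality in (20) give $P(\tau'<\tau)\le4\delta$. The event $\{j<\tau'\}$ is determined by $h_j$. Hence, by (21),
$$\delta\ge P_\vartheta(Z)\ge E\big(u(h_\tau)1_D1_{\{\tau\le\tau'\}}\big)=E\sum_{j<\min(\tau,\tau')}z(h_j)\ge ER-2\delta.$$
Thus $ER\le3\delta$.

On $D$ we have $u(h_\tau)\ge1/8$, so (21) gives $P(D)\le8ER$. Consequently
$$P(\tau<\infty)\le P(\tau=0)+P(D)+P(R\ge\tfrac14)\le8\delta+24\delta+12\delta=44\delta.$$
The outcomes of $\sigma$ with $\tau=\infty$ belong to $X_\xi\setminus Z$. By (20), $\Delta(\sigma,\vartheta)\le45\delta$. ∎

## 12

LEMMA. *Let $L$ be an integer with $2\le L\le\iota(T)$, and let $m=2^L$. On $mT$ there are a law of motion and a finite set $\Theta$ such that*
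$$\gamma(\Theta)\le\frac2L,\qquad\rho(\Theta)\ge\frac12\Big(1-\frac1L\Big).$$

*Proof.* Choose pairwise exclusive moves $g_1,\dots,g_m$ of $T$ and, for each $i$, pairwise concurrent outcomes $x_{i1},\dots,x_{iL}$ extending $g_i$. The paths to the $g_i$ never separate at a state. We can therefore make the initial state and the transitions along these paths deterministic, so that each $g_i$ has weight $1$.

From $g_i$ onwards, take the transition probabilities proportional to the number of the $x_{ij}$ extending each successor. Then each $x_{ij}$ has weight $1/L$. The remaining transitions are arbitrary. Use this law for every label $z$, and give the labels equal probabilities.

Let $f$ map $\{1,\dots,m\}$ into itself, and let $B=(B_z)$ be a family of subsets of $\{1,\dots,L\}$. Define a strategy $[f,B]$ as follows. On label $z$ it follows the paths to the outcomes $x_{ij}$ with $i=f(z)$. It takes the last decision of $x_{ij}$ if $j\in B_z$, and a fixed different decision otherwise. Elsewhere it uses $\vartheta^0$. Then
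$$1-\Delta([f,B],[f',B'])=\frac1m\sum_{z:\,f(z)=f'(z)}\Big(1-\frac{|B_z\mathbin\triangle B'_z|}L\Big).\tag{22}$$

Put $n_f(i)=|f^{-1}(i)|$ and $\ell_f(i)=\lfloor\log_2\max(1,n_f(i))\rfloor$. Admit the strategies $[f,B]$ with
$$B_z\subset\{1,\dots,\ell_f(f(z))\}\qquad\text{for all }z.$$

(a) A splice of admissible strategies $[f,B]$ and $[f',B']$ is at distance zero from some $[f'',B'']$ in which the elements of $B''_z$ are at most $\max(\ell_f(i),\ell_{f'}(i))$, where $i=f''(z)$. Delete the elements exceeding $\ell_{f''}(i)$. This gives an admissible strategy at distance at most
$$\frac1{mL}\sum_in_{f''}(i)\Big[\big(\ell_f(i)-\ell_{f''}(i)\big)^++\big(\ell_{f'}(i)-\ell_{f''}(i)\big)^+\Big].$$
If $j=\ell_f(i)-\ell_{f''}(i)\ge1$, then $n_f(i)\ge2^{j-1}n_{f''}(i)\ge jn_{f''}(i)$. The same holds for $f'$. The sum is therefore at most $2m$, and $\gamma\le2/L$.

(b) Let $\Lambda$ be maximal with $\Delta_H(\Theta,\Lambda)<r$. Write $[f]$ for the strategy with all $B_z=\{1,\dots,L\}$. For the constant map with value $i$, the strategy $[i]$ is admissible. It is thus within $r$ of some $\sigma_i\in\Lambda$.

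For a cyclic shift $f_0$ of $\{1,\dots,m\}$, consider the strategy following $\sigma_{f_0(z)}$ on label $z$. It belongs to $\Lambda$. Its distance from $[f_0]$, averaged over the $m$ shifts, equals $m^{-1}\sum_i\Delta(\sigma_i,[i])<r$. Hence $\Delta([f_0],\Theta)<2r$ for some shift $f_0$.

Since $f_0$ is a bijection, (22) gives, for every admissible $[f,B]$,
$$1-\Delta([f_0],[f,B])\le\frac1{mL}\sum_i\ell_f(i)\le\frac1{mL}\sum_in_f(i)=\frac1L.$$
Thus $2r\ge1-1/L$, and (1) completes the proof. ∎

## 13. Stability of the optimality equation

THEOREM. *There is an absolute constant $C$ such that every decision tree $T$ as in Section 1 satisfies*
$$\frac{\iota(T)}8\le K(T)\le C\,\iota(T).\tag{23}$$
*More precisely:*

(a) *If $\iota(T)<\infty$, then for every law of motion and every nonempty $\Theta\subset\Sigma$,*
$$\tfrac13\alpha(\Theta)\le\rho(\Theta)\le C\,\iota(T)\,\alpha(\Theta).\tag{24}$$

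(b) *If $\iota(T)=\infty$, there are laws of motion and admissible sets $\Theta_L$ on the trees $2^LT$ such that $\alpha(\Theta_L)\to0$ and $\liminf\rho(\Theta_L)\ge1/2$.*

*Proof.* The left inequality in (24) is contained in Lemma 6. For the right one, let $\varepsilon>\alpha(\Theta)$ and take $\pi$ from that lemma. For $\xi\in\Sigma$ let $\varphi_\xi$ be the indicator of $X_{\pi(\xi)}$, restricted to $X_\xi$.

Apply (8) with $\eta=\pi(\xi')$. It shows that the outcomes with $\varphi_\xi=0$ and $\varphi_{\xi'}=1$ have weight at most $\varepsilon$. By symmetry the family is $2\varepsilon$-consistent.

Take $c$ from Proposition 10 and put $Z=\{c=0\}$. Since $\varphi_\vartheta\equiv1$ for $\vartheta\in\Theta$, conditions (20) hold with $\delta=2C_2\iota\varepsilon$. Lemma 11 and (1) give $\rho(\Theta)\le90C_2\iota\varepsilon$. Letting $\varepsilon$ decrease to $\alpha(\Theta)$ proves (a). As $\iota(mT)=\iota(T)$, the upper bound in (23) follows.

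Lemma 12 and $\alpha\le\gamma$ give (b). They also give $K(T)\ge(L-1)/4\ge L/8$ whenever $2\le L\le\iota(T)$.

It remains to treat $\iota(T)=1$. On $2T$, with equally likely labels, admit just two strategies of $\Sigma$ that differ at every initial history. Splicing them according to the label shows that $\gamma\ge1/2$. By Lemma 6, $0<\alpha\le3\rho$, so $K(T)\ge1/3$. ∎

By (1), the approximation also concerns the strategies themselves. If $\Delta_H(\Theta,\Lambda)<r$, an optimal strategy for $\Lambda$ is within distance $r$ of an admissible strategy, and the latter is $2r$-optimal in $\Theta$.

For the examples of Section 5 the theorem gives the following orders, with absolute constants in both directions. In all rows but the first, $N\ge2$.

| Problem | Order of $K(T)$ |
|---|---|
| Stopping with arbitrary terminal decisions, any horizon | $1$ |
| Double stopping, $N$ periods, infinitely many states | $\log N$ |
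| $N$ stages, $m\ge2$ decisions, infinitely many states | $N\log m$ |
| $N$ stages, infinitely many decisions, $\ell$ states | $\ell^{N-1}$ |
| $N$ stages, infinitely many decisions and states | $\infty$ |

One might hope to describe $\Theta$ better by replacing the infimum in (2) by another operation, such as a soft minimum or a minimax. Within the following class, the gain is at most a factor of order $\iota(T)$.

COROLLARY. *Let the horizon and $\iota(T)$ be finite. For each $h$ let $\Psi_h:[0,1]^{\mathscr D(h)}\to[0,1]$ be nonexpansive for the supremum norm, with $\Psi_h(q)\ge\inf_dq(d)$. Define $V$ by (3) and $V(h)=\Psi_h(V(h,\cdot))$, and put $\tilde v(k)=\sum_sp_0(s)V(s)$. If $|\tilde v(k)-v_\Theta(k)|\le r$ for all costs $k$, then*
$$\alpha(\Theta)\le4r,\qquad\rho(\Theta)\le4C\iota(T)r.$$

*Proof.* Let $\xi$ be the splice of $\vartheta,\eta\in\Theta$ determined by $B\subset\Pi(\vartheta,\eta)$. Write $V^\vartheta,V^\eta$ for the solutions of the recursion with costs $k_\vartheta,k_\eta$.

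Moves incompatible with $\vartheta$ have $V^\vartheta=1$. Thus $V^\vartheta(h)\ge V^\vartheta(h,\vartheta(h))$, and
$$\sum_{h\in B}w(h)V^\vartheta(h)\le\tilde v(k_\vartheta)\le r.$$
The same holds for $\eta$.

The cost $k_\xi$ equals $k_\eta$ on outcomes extending a history of $B$, and equals $k_\vartheta$ elsewhere. At a history strictly preceding a member of $B$, the recursions for $k_\xi$ and $k_\vartheta$ differ only in the coordinate $\vartheta(h)$. Nonexpansiveness gives
$$|\tilde v(k_\xi)-\tilde v(k_\vartheta)|\le\sum_{h\in B}w(h)|V^\eta(h)-V^\vartheta(h)|\le2r.$$
Hence $\Delta(\xi,\Theta)=v_\Theta(k_\xi)\le4r$. So $\alpha\le\gamma\le4r$, and (24) applies. ∎

## 14

*Remark.* The question was suggested by the completeness conditions of Müller [11]. Maximal sets are the classical setting of dynamic programming; see Hinderer [8]. That exact closure under pasting leads to pointwise constraints is familiar from Hiai and Umegaki's theorem on decomposable sets [7].

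There are related results for sets of probability laws. Grand-Clément, Si and Wang [6] characterize exact compatibility with dynamic programming for robust decision processes. Iancu, Petrik and Subramanian [9] study the approximation of a given risk measure by time-consistent ones. The present theorem concerns sets of strategies, derives the approximation from a pairwise defect, and determines the order of the best factor tree by tree.

Proposition 10 is related to agreement theorems such as those of Dinur and Steurer and of Dinur, Filmus and Harsha; see [4]. Those pass from agreement of most pairs to agreement of a global function with most local functions. Here the conclusion is needed for every strategy.

Several ideas in the proofs have earlier sources. The use of expanding graphs to obtain a dimension-free stability constant goes back to Kalton and Roberts [10]. The argument with tight sets in Lemma 8 adapts a method of Feldman, Friedman and Pippenger [5]. The logarithmic thresholds in Lemma 12 are modelled on entropy-type counterexamples to dimension-free stability of convexity; compare [3].
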